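# Barycentric Clustering, Quantization and the Limits of Latent Variable Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least variance $B_K$ of the Wasserstein barycenter of $K$ clusters is determined asymptotically, for the squared Euclidean cost. The data are assumed to have a density $f$ on an $m$-dimensional rectifiable subset of $\mathbb R^d$ and a $k$-means error of order at most $K^{-2/m}$. Then $K^{2/m}B_K$ converges to the value of a variational problem that couples all the tangent planes of the data.

For $m=d$ the limit is $\beta_d\|f\|_{d/(d+1)}^2$, and the normalized barycenter of asymptotically optimal clusters converges to a rotation-invariant law that depends only on $d$. For $d\ge2$, the constant $\beta_d$ lies strictly between the ball constant and Zador's constant. For general $m$, the limit is at least $m^2\|f\|^2_{m/(m+1)}/(2\pi ed)$, which is sharp within the factor $\pi e/6$.

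In particular, $B_K$ can be an arbitrarily small fraction of the least reconstruction loss. For log-concave data, by contrast, the two are shown to agree up to a universal factor, for every $K$ and $d$.

## 1 Introduction

A latent variable is useful to the extent that it accounts for the variability of the data. If patients are sorted into diagnostic groups, or pixels into color classes, one would like little variability to remain once the differences between the groups are removed.

Yang and Tabak [16] make this precise through optimal transport. A labeling $\rho(x,z)$ of the data $\rho(x)$ is summarized by the barycenter $\mu$ of the conditionals $\rho(x|z)$. They prove that $\operatorname{Var}(\rho)-\operatorname{Var}(\mu)$ equals the total transport cost, and they discover latent variables by minimizing $\operatorname{Var}(\mu)$. With $K$ labels, the best value that any such method can reach is
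$$B_K(\rho)=\inf_{\text{labelings with }z\in\{1,\dots,K\}}\operatorname{Var}(\mu).$$
An autoencoder with $K$ codes minimizes the mean variance of the conditionals instead. Its optimum is the $k$-means error $D_K(\rho)$.

Section 3.2 of [16] argues, from the case of Gaussian conditionals, that these two objectives are positively correlated, while noting that they are not equivalent. This leaves open how small $B_K$ can be and how closely it follows $D_K$. The present paper addresses both questions.

### 1.1 Related work

For $k$-means the answer is Zador's theorem [17, 4, 7]. If $\rho$ has a density $f$ on $\mathbb R^d$ and a finite moment of some order greater than two, then
$$\lim_{K\to\infty}K^{2/d}D_K(\rho)=G_d\|f\|_{d/(d+2)},\tag{1}$$
where $\|f\|_s=(\int f^s)^{1/s}$. The constant $G_2$ is attained by the honeycomb, and $G_d\sim d/(2\pi e)$. The same law holds on manifolds, where it involves only the intrinsic dimension and the density [8].

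The barycentric objective goes back to [14], where restricting the transport maps to translations gives $k$-means. Affine maps are treated in [15]. For isotropic Gaussian clusters, the standard deviation of the barycenter is the average of those of the clusters [16, Corollary 6]. This suggests the exponent $d/(d+1)$ found below. It does not give a lower bound, because clusters of different shapes have a smaller barycenter than that average. A different problem, in which the marginals are given and the barycenter has few atoms, is studied in [12].

Several of our tools are borrowed. The maximal covariance functional is standard; see [6]. The localization in Lemma 9 adapts the proof of (1) in [4, 7]. Lemma 8 uses the transport method of [11, 5]. Theorem 6 follows the pattern of Shannon's lower bound, studied for log-concave sources in [10]. It uses the slicing theorem [9] in the entropic form of [3].

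### 1.2 Sketch of our approach

The variance of the barycenter is not a sum over clusters, so the usual quantization arguments do not apply to it directly. Its square root, however, is a maximum of such sums, indexed by a test shape $\sigma$. Clustering thus becomes a game in which one player chooses the clusters and the other chooses $\sigma$.

We first solve the clustering problem asymptotically for each fixed nondegenerate $\sigma$. We then show that the order of play is immaterial as $K\to\infty$. The reason is that a mixed strategy over clusterings can be realized by a single clustering that uses different patterns in different small regions.

Section 2 derives the limit and describes the optimal clusterings. Section 3 compares $B_K$ with $D_K$, and Section 4 gives examples in closed form. Section 5 concludes. The longer proofs are in the appendices.

## 2 Theoretical foundation

### 2.1 Preliminaries

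Measures have finite second moments unless stated otherwise. For a finite measure $\alpha$, let $|\alpha|$ be its mass and $\operatorname{std}(\alpha)=\operatorname{Var}(\alpha/|\alpha|)^{1/2}$. Put
$$\operatorname{dev}(\alpha)=\min_c\int|x-c|\,d\alpha(x),$$
and call any minimizer a *median*. The centered translate of a probability measure $\mu$ is $\mu^\circ$. A centered measure is *nondegenerate* if no proper subspace contains its support.

A *$K$-clustering* of $\alpha$ is a decomposition $\alpha=\alpha_1+\dots+\alpha_K$ into nonnegative measures. Soft assignments and empty clusters are allowed. For a clustering of $\rho$, write $p_k=|\alpha_k|$ and $\rho_k=\alpha_k/p_k$. A *barycenter* is a minimizer of $\sum_kp_kW_2^2(\rho_k,\mu)$, and one always exists [1].

The set of *test shapes* is
$$\mathcal T_d=\Big\{\sigma\in P(\mathbb R^d):\ \int y\,d\sigma=0,\ \int|y|^2d\sigma\le1\Big\}.$$
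It is convex, and it is compact for the distance $W_1$.

### 2.2 Barycenter variance and maximal covariance

For a centered probability measure $\sigma$, define
$$S(\alpha,\sigma)=\max\Big\{\int\langle x,y\rangle\,d\pi:\ \pi\text{ has marginals }\alpha\text{ and }|\alpha|\sigma\Big\}.$$

**Lemma 1.**

1. $S$ is nonnegative and invariant under translations of $\alpha$. It is homogeneous of degree one in the mass of $\alpha$ and under dilations of either argument. It is concave in $\sigma$, and superadditive, hence monotone, in $\alpha$.
2. If $Y\sim\sigma$, $Y'\sim\sigma'$ and $\mathbb E[Y'|Y]=Y$, then $S(\alpha,\sigma)\le S(\alpha,\sigma')$.
3. $S(\alpha,\sigma)\le|\alpha|\operatorname{std}(\alpha)\operatorname{std}(\sigma)$. If $\alpha$ is supported in a ball of radius $R$, then $|S(\alpha,\sigma)-S(\alpha,\sigma')|\le R|\alpha|W_1(\sigma,\sigma')$.
4. If $\sigma$ is nondegenerate, there is $\kappa(\sigma)>0$ such that $S(\alpha,\sigma)\ge\kappa(\sigma)\operatorname{dev}(\alpha)$ for all $\alpha$.
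5. Every barycenter $\mu$ of a clustering of $\rho$ satisfies
$$\operatorname{std}(\mu)=\max_{\sigma\in\mathcal T_d}\sum_kS(\alpha_k,\sigma),\tag{2}$$
$$\sum_kp_k\operatorname{Var}(\rho_k)-\operatorname{Var}(\mu)=\sum_kp_kW_2^2(\rho_k^\circ,\mu^\circ).\tag{3}$$
If $\operatorname{std}(\mu)>0$, the maximum in (2) is attained by the *normalized barycenter*, which is $\mu^\circ$ dilated to unit variance.

*Proof.* Nonnegativity follows from the product coupling. The rest of assertion 1 follows by translating, scaling and adding couplings. Assertions 2 and 3 follow by gluing couplings and from the Cauchy–Schwarz inequality.

For assertion 4, take $|\alpha|=1$, $X\sim\alpha$ and $Y\sim\sigma$. The set $\{\mathbb E[h(Y)Y]:|h|\le1,\ \mathbb Eh(Y)=0\}$ is convex and symmetric. It spans $\mathbb R^d$ by nondegeneracy, so it contains a centered ball of some radius $\kappa_0>0$. Hence, for each coordinate $i$, we can couple $Y$ with a fair sign $\xi$ so that $\mathbb E[Y|\xi]=\kappa_0\xi e_i$.

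Couple $\xi$ monotonically with $X_i$, and let $X,Y$ be conditionally independent given $\xi$. Then $\mathbb E\langle X,Y\rangle=\kappa_0\min_c\mathbb E|X_i-c|$. Averaging over $i$ gives the claim with $\kappa=\kappa_0/d$.

For assertion 5, write a candidate $\mu^\circ$ as the dilation by $t\ge0$ of a unit-variance $\sigma$. Then
$$\sum_kp_kW_2^2(\rho_k^\circ,\mu^\circ)=\sum_kp_k\operatorname{Var}(\rho_k)+t^2-2t\sum_kS(\alpha_k,\sigma).$$
The means contribute a separate term to the barycenter objective. Minimizing over $t$ and $\sigma$ gives (2) and (3). ∎

In particular, $B_K\le D_K$.

### 2.3 The least variance of the barycenter

The best value against a fixed test shape is
$$Q_K(\alpha,\sigma)=\inf\Big\{\sum_kS(\alpha_k,\sigma):\ \alpha=\alpha_1+\dots+\alpha_K\Big\}.$$
For a centered probability measure $\tau$ on $\mathbb R^m$, put
$$q(\tau)=\inf_{K\ge1}K^{1/m}Q_K\big(\mathrm{Leb}|_{[0,1]^m},\tau\big),\qquad \beta_m=\max_{\tau\in\mathcal T_m}q(\tau)^2.$$
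Appendix B shows that $q$ is upper semicontinuous and invariant under orthogonal maps, and that $\beta_m>0$. For an $m$-dimensional subspace $E\subset\mathbb R^d$, we may therefore define $q_E(\sigma)$ as the value of $q$ at the projection of $\sigma$ onto $E$.

Our hypothesis is Assumption 1 of Appendix A: $\rho$ has a density $f$ on an $m$-rectifiable set $M$, and $D_K(\rho)=O(K^{-2/m})$. Let $E_x$ be the tangent plane of $M$ at $x$, and set
$$s=\frac m{m+1},\qquad \Lambda(\sigma)=\Big(\int_M\big(f(x)\,q_{E_x}(\sigma)\big)^s\,d\mathcal H^m(x)\Big)^{1/s}.$$

**Theorem 2.** Under Assumption 1, $\|f\|_s<\infty$ and
$$\lim_{K\to\infty}K^{2/m}B_K(\rho)=\max_{\sigma\in\mathcal T_d}\Lambda(\sigma)^2.\tag{4}$$

*Proof.* See Appendix C. ∎

The maximum stands outside the integral, because one barycenter must serve every part of the data. Distant parts of $M$ therefore interact through the relative position of their tangent planes.

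### 2.4 Optimal clusters and their barycenter

A sequence of $K$-clusterings with barycenters $\mu_K$ is *asymptotically optimal* if $\operatorname{Var}(\mu_K)/B_K\to1$.

**Theorem 3.** The function $q$ has a unique maximizer $\sigma_d$ in $\mathcal T_d$, and $\sigma_d$ is invariant under all orthogonal maps. Under Assumption 1 with $m=d$,
$$\lim_{K\to\infty}K^{2/d}B_K(\rho)=\beta_d\|f\|^2_{d/(d+1)},\tag{5}$$
and every asymptotically optimal sequence has the following properties.

1. Its normalized barycenters converge to $\sigma_d$ in $W_2$.
2. If $c_k$ are medians of its nonempty clusters, then $K^{-1}\sum_k\delta_{c_k}$ converges weakly to the probability density proportional to $f^{d/(d+1)}$.

*Proof.* See Appendix D. ∎

Thus the limiting shape of the unexplained variability does not depend on the data. Only its scale does.

## 3 Relation to $k$-means and autoencoders

### 3.1 Full-dimensional data

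Let $b_d$ be the variance of the uniform distribution on a ball of unit volume in $\mathbb R^d$.

**Theorem 4.** One has $b_1=\beta_1=G_1=1/12$, and
$$b_d<\beta_d<G_d\qquad\text{for every }d\ge2.$$

*Proof.* See Appendix E. Equality on either side would produce packings of equal balls with density tending to one. ∎

Under the hypotheses of (1), it follows that
$$\lim_{K\to\infty}\frac{B_K}{D_K}=\frac{\beta_d}{G_d}\cdot\frac{\|f\|^2_{d/(d+1)}}{\|f\|_{d/(d+2)}}.\tag{6}$$
The second factor is at most one, by Hölder's inequality. It can be arbitrarily small in any dimension. Indeed, spread mass $1-\varepsilon$ uniformly on a unit cube and mass $\varepsilon$ on a disjoint cube of side $1/\varepsilon$. The numerator stays bounded, while the denominator is at least $1/\varepsilon$.

**Remark 1.** For $d\ge2$ the limit (6) is less than one. By (3), asymptotically optimal clusters therefore cannot approach translates of a common shape in the mean square sense, at the scale $K^{-1/d}$. For the uniform distribution on a square, a single honeycomb is asymptotically optimal for $k$-means but not for the barycenter variance.

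### 3.2 Curved data

Unlike the $k$-means error, the limit (4) depends on how $M$ sits in $\mathbb R^d$.

**Corollary 5.** Under Assumption 1,
$$\frac{m^2}{2\pi ed}\|f\|_s^2\ \le\ \lim_{K\to\infty}K^{2/m}B_K(\rho)\ \le\ \beta_m\|f\|_s^2.$$
Equality holds on the right exactly when $E_x$ is constant $\rho$-almost everywhere. If the orthogonal projections onto $E_x$, weighted by $f^s\,d\mathcal H^m$, average to $(m/d)I$, then the limit is at most $(m/d)\beta_m\|f\|_s^2$.

*Proof.* For the lower bound, take $\sigma=\mathcal N(0,I/d)$ in (4) and use Lemma 8.

Let $v_x\le1$ be the variance of the projection of $\sigma\in\mathcal T_d$ onto $E_x$. By homogeneity, $q_{E_x}(\sigma)^2\le\beta_mv_x$. This gives the upper bound. Jensen's inequality for $v\mapsto v^{s/2}$ gives the last assertion.

Equality in the upper bound forces a maximizer $\sigma$ to be supported in $E_x$, with $q_{E_x}(\sigma)>0$, for almost every $x$. Since $q$ vanishes on degenerate measures (Lemma 7), $E_x$ is then the span of the support of $\sigma$. Conversely, if $E_x=E$ almost everywhere, take a maximizer of $q$ in $E$. ∎

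For $m<d$, the averaging condition holds for the uniform measure on $d$ disjoint unit $m$-cubes, parallel to the cyclic shifts of a coordinate $m$-plane. Since $\beta_m\le m/12$, the lower bound is sharp within the factor $\pi e/6<1.43$ for all $m$ and $d$. Since $\beta_m\le G_m$, this factor improves to $1+o(1)$ as $m\to\infty$.

### 3.3 Log-concave data

The examples above separate $B_K$ from $D_K$ through several length scales or many tangent directions. For log-concave data there is no such separation, even at finite $K$.

**Theorem 6.** There are universal constants $c,C>0$ with the following property. Let $\rho$ have a log-concave density on $\mathbb R^d$, with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Given $K\ge1$, define $\theta\in(0,\lambda_1]$ by $\prod_i\max(1,\lambda_i/\theta)=K^2$. Then
$$c\sum_i\min(\theta,\lambda_i)\le B_K(\rho)\le D_K(\rho)\le C\sum_i\min(\theta,\lambda_i).$$
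For Gaussian $\rho$, the first inequality holds with $c=1$.

*Proof.* See Appendix F. ∎

## 4 Explicit examples

### 4.1 Data on curves

For $m=1$ the function $q$ has a closed form. Let $\alpha\le\mathrm{Leb}$ have mass $p$. The quantile function of $\alpha/p$, minus the function $u\mapsto pu$, is nondecreasing. Chebyshev's integral inequality therefore gives
$$S(\alpha,\tau)\ge p^2\int_0^1u\,F_\tau^{-1}(u)\,du=\frac{p^2}4\,\mathbb E|Y-Y'|,$$
where $Y,Y'$ are independent with law $\tau$. Intervals give equality. Since $\sum_kp_k^2\ge1/K$, we obtain $q(\tau)=\frac14\mathbb E|Y-Y'|$.

For data satisfying Assumption 1 on a curve with unit tangent $t(x)$, Theorem 2 becomes
$$\lim_{K\to\infty}K^2B_K=\frac1{16}\max_{\sigma\in\mathcal T_d}\Big(\int_M\sqrt{f(x)\,\mathbb E_{\sigma\otimes\sigma}|\langle t(x),Y-Y'\rangle|}\ d\mathcal H^1(x)\Big)^4.$$
For the standard normal law on the line this equals $2\pi/3$, while the $k$-means constant is $\sqrt3\,\pi/2$.

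### 4.2 Segment and circle

For the uniform distribution on a segment of length one, $K^2B_K\to1/12$. Now bend the segment into a circle. Corollary 5 bounds the limit above by $1/24$.

Let $\sigma$ be the planar projection of the uniform law on a sphere in $\mathbb R^3$, scaled to unit variance. By Archimedes' theorem, each one-dimensional projection of $\sigma$ is uniform, with variance $1/2$. Hence $q_{E_x}(\sigma)^2=1/24$ for every $x$, and
$$K^2B_K\to1/24.$$
Bending halves the barycentric constant, while the $k$-means constant remains $1/12$.

## 5 Conclusions

The barycenter variance obeys a quantization law of its own. Three findings distinguish it from, and connect it to, the reconstruction loss:

1. Under Assumption 1, its least value is given asymptotically by (4), which depends on the tangent planes of the data.
2. In full dimension, the optimal residual has a universal radial shape. For $d\ge2$ its constant is strictly below Zador's.
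3. The ratio $B_K/D_K$ has no positive lower bound in general, but it has a universal one for log-concave data.

Two questions remain open here:

1. The constant $\beta_d$ and the shape $\sigma_d$ are characterized but not computed for $d\ge2$. In the plane, a patchwork of honeycombs with uniformly distributed orientations is a natural candidate for optimality.
2. Formula (2) is specific to the squared Euclidean cost, so other costs would need a different argument.

# Appendices

## A Assumptions

**Assumption 1.** For some integer $1\le m\le d$, one has $\rho=f\,\mathcal H^m|_M$. Here $M\subset\mathbb R^d$ is a Borel set covered, up to an $\mathcal H^m$-null set, by countably many $C^1$ submanifolds of dimension $m$. Moreover, there is $C_0$ such that $D_K(\rho)\le C_0^2K^{-2/m}$ for all $K\ge1$.

This holds for every density on a compact $C^1$ submanifold, by a covering argument. By (1), it also holds for every density on $\mathbb R^d$ with a finite moment of order greater than two.

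We use the bound on $D_K$ only to dispose of small remainders. Given $\beta\le\rho$, split $\beta$ along the Voronoi cells of optimal $n$-means centers for $\rho$. Lemma 1(3) and Cauchy–Schwarz give, for all $\sigma$ simultaneously,
$$\sum_{k=1}^nS(\beta_k,\sigma)\le C_0|\beta|^{1/2}n^{-1/m}\operatorname{std}(\sigma).\tag{7}$$

## B The flat problem

For a fixed test shape, let $\ell_-(\alpha)$ and $\ell_+(\alpha)$ be the lower and upper limits of $(K^{1/m}Q_K(\alpha,\sigma))^s$. Both are monotone in $\alpha$: if $\beta\le\alpha$, multiply each cluster of $\alpha$ by $d\beta/d\alpha$.

For $a_i\ge0$ not all zero, Hölder's inequality gives
$$\min_{n_i\ge0,\ \sum n_i\le1}\ \sum_ia_i^{1/s}n_i^{-1/m}=\Big(\sum_ia_i\Big)^{1/s},\tag{8}$$
with equality only at $n_i=a_i/\sum_ja_j$. Terms with $a_i=0$ count as zero. Clustering two measures separately, and optimizing the share of labels given to each, yields
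$$\ell_\pm(\alpha+\beta)\le\ell_\pm(\alpha)+\ell_+(\beta).\tag{9}$$

**Lemma 7.** Fix a centered probability measure $\tau$ on $\mathbb R^m$. For every bounded Borel set $A\subset\mathbb R^m$,
$$\ell_\pm(\mathrm{Leb}|_A)=q(\tau)^s|A|.$$
For every invertible linear map $L$, one has $q(L\#\tau)=|\det L|^{1/m}q(\tau)$. In particular, $q$ is invariant under orthogonal maps and vanishes on degenerate measures. It is also upper semicontinuous for $W_1$, and $q(\tau)\le\sqrt{m/12}\operatorname{std}(\tau)$.

*Proof.* For the unit cube, $j^m$ scaled copies of a clustering give $Q_{j^mK}\le Q_K/j$. As $Q_K$ is nonincreasing, $K^{1/m}Q_K$ converges to its infimum. Scaling proves the formula for all cubes parallel to the axes.

Let $A$ lie in such a cube $C$. Choose a finite union $U$ of dyadic cubes with $|A\triangle U|<\eta$. A regular grid on $C$ shows that $\ell_+(\mathrm{Leb}|_{A\setminus U})=O(\eta^s)$. Monotonicity and (9), with $\eta\to0$, give $\ell_+(\mathrm{Leb}|_A)\le q^s|A|$. Applying this to $C\setminus A$ and using (9) again,
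$$q^s|C|\le\ell_-(\mathrm{Leb}|_A)+q^s|C\setminus A|.$$
This proves the first assertion.

The second follows by applying the first to $L^T[0,1]^m$, since $S(\alpha,L\#\tau)=S(L^T\#\alpha,\tau)$. A degenerate $\tau$ is fixed by some $L$ of determinant $2$, so $q(\tau)=0$. By Lemma 1(3), $q$ is an infimum of $W_1$-continuous functions. Taking $K=1$ gives the final bound. ∎

**Lemma 8.** One has $q(\mathcal N(0,I_m))\ge m/\sqrt{2\pi e}$.

Let $\tau$ be uniform on the centered ball of unit volume. Every $\alpha\le\mathrm{Leb}$ with mass $p>0$ and finite first moment satisfies
$$S(\alpha,\tau)\ge b_mp^{1+1/m},\tag{10}$$
with equality only if $\alpha$ is Lebesgue measure on a ball. Consequently $q(\tau)\ge b_m$ and $\beta_m\ge b_m$.

*Proof.* Let $g$ be the density of either test measure. Put $w=g$ for the Gaussian, and $w=(r^2-|y|^2)_+/2$ for the ball, whose radius is $r$. In both cases $\nabla w=-yg$.

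Let $\nabla\phi$ be the gradient of a convex function that transports $g$ to $\alpha/p$. The Monge–Ampère equation holds almost everywhere for the pointwise Hessian [11], so $\det D^2\phi\ge pg$. The distributional Laplacian of $\phi$ dominates $\operatorname{tr}D^2\phi\ge m(pg)^{1/m}$. Therefore
$$S(\alpha,g)\ge p\int\langle\nabla\phi,y\rangle g\,dy=p\int w\,d(\Delta\phi)\ge mp^{1+1/m}\int wg^{1/m}dy.$$
To justify the integration by parts, use the compactly supported functions $(w-t)_+$ and let $t\downarrow0$.

Since $\sum_kp_k^{1+1/m}\ge K^{-1/m}$, we get $q(g)\ge m\int wg^{1/m}$. For the Gaussian, this equals $m(2\pi)^{-1/2}(1+1/m)^{-m/2}\ge m/\sqrt{2\pi e}$. For the ball it equals $b_m$.

Equality in (10) forces the Hessian of $\phi$ to have no singular part and to equal $p^{1/m}I$ inside the ball. Then $\nabla\phi$ is a dilation followed by a translation. ∎

## C Proof of Theorem 2

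We first record that efficient clusters are small. Suppose that $\sigma$ is nondegenerate and $\sum_kS(\alpha_k,\sigma)\le CK^{-1/m}$. Let $c_k$ be medians. Lemma 1(4) and Markov's inequality give
$$\sum_k\alpha_k\{x:|x-c_k|>RK^{-1/m}\}\le\frac{C}{\kappa(\sigma)R}.\tag{11}$$
We call the removal of this mass *trimming at $R$*.

**Lemma 9.** Under Assumption 1, for every nondegenerate centered $\sigma$ and every Borel set $F$,
$$\ell_\pm(\rho|_F)=\int_{F\cap M}\big(f\,q_{E_x}(\sigma)\big)^s\,d\mathcal H^m.$$

*Proof.* We write $\rho$ for $\rho|_F$, as (7) remains valid.

*Step 1: separated sets.* Let $F_1,\dots,F_N$ be compact sets with disjoint open neighborhoods $U_i$. Consider $K$-clusterings of cost $O(K^{-1/m})$, along a subsequence on which the number of medians in $U_i$, divided by $K$, tends to $n_i$.

By (11), the clusters with median outside $U_i$ give total mass $o(1)$ to $F_i$. By (7), this mass can be covered with $\lceil\varepsilon K\rceil$ extra clusters at cost $o(K^{-1/m})$. Together with the restrictions to $F_i$ of the clusters with median in $U_i$, these form a clustering of $\rho|_{F_i}$. Letting $\varepsilon\to0$, we obtain
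$$\liminf K^{1/m}\sum_kS(\alpha_k,\sigma)\ge\sum_i\ell_-(\rho|_{F_i})^{1/s}n_i^{-1/m}.\tag{12}$$
By (8), it follows that $\ell_-(\rho)\ge\sum_i\ell_-(\rho|_{F_i})$.

*Step 2: bounded $\sigma$.* Suppose that $\sigma$ is supported in $\{|y|\le t\}$. Let $\Phi-\mathrm{Id}$ be $\varepsilon$-Lipschitz on the support of $\alpha$, with $\varepsilon<1$. Using the same coupling for $\alpha$ and $\Phi\#\alpha$ gives
$$|S(\Phi\#\alpha,\sigma)-S(\alpha,\sigma)|\le t\operatorname{dev}\big((\Phi-\mathrm{Id})\#\alpha\big)\le2t\varepsilon\operatorname{dev}(\alpha)\le\frac{2t\varepsilon}{\kappa(\sigma)}S(\alpha,\sigma).$$
The map $\Phi$ is injective there, so it matches the clusterings of the two measures bijectively. Hence it changes $\ell_\pm$ by a factor $1+O(\varepsilon)$, with constants depending only on $\sigma$ and the dimensions. Applied to rotations near the identity, this also gives $q_{E'}(\sigma)=(1+O(\varepsilon))q_E(\sigma)$ for planes within distance $\varepsilon$.

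By rectifiability and inner regularity, $M\cap\{f>0\}$ is, up to a null set, a countable disjoint union of compact sets $F_i$ with these properties:

- The orthogonal projection $P_i$ onto some $m$-plane $E_i$ has $P_i-\mathrm{Id}$ $\varepsilon$-Lipschitz on $F_i$.
- The planes $E_x$, for $x\in F_i$, are within $\varepsilon$ of $E_i$.
- For some constant $f_i$, one has $f_i\le f\le(1+\varepsilon)f_i$ on $F_i$.

The measure $P_i\#(\rho|_{F_i})$ is within factors $1+O(\varepsilon)$ of $f_i\,\mathrm{Leb}|_{P_iF_i}$. For measures in $E_i$, the functional $S$ depends only on the projection of $\sigma$ onto $E_i$. Lemma 7 therefore gives
$$\ell_\pm(\rho|_{F_i})=(1+O(\varepsilon))\int_{F_i}\big(f\,q_{E_x}(\sigma)\big)^s\,d\mathcal H^m.$$
Step 1 now gives the lower bound. The upper bound follows from (9), since (7) shows that the contribution of $\bigcup_{i>N}F_i$ vanishes as $N\to\infty$. Finally, let $\varepsilon\to0$.

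*Step 3: general $\sigma$.* Let $Y\sim\sigma$. Replace $Y$ on the event $\{|Y|>t\}$ by its conditional mean on that event, and call the resulting law $\sigma_t$. These laws are bounded and centered, and they converge to $\sigma$ in $W_1$.

By Lemma 1(2), $S(\cdot,\sigma_t)$ increases with $t$ and is at most $S(\cdot,\sigma)$. In particular, $\kappa(\sigma_t)$ can be chosen independent of $t$ for large $t$. Step 2 gives $\liminf K^{1/m}Q_K(\rho,\sigma)\ge\Lambda(\sigma_t)$.

Conversely, take nearly optimal clusterings for $\sigma_t$ and trim them at $R$. Cover the remainder with $\lceil\varepsilon K\rceil$ clusters by (7). Lemma 1(3) yields
$$\limsup K^{1/m}Q_K(\rho,\sigma)\le(1+\varepsilon)^{1/m}\Big[\Lambda(\sigma_t)+RW_1(\sigma,\sigma_t)+C'R^{-1/2}\varepsilon^{-1/m}\Big],$$
with $C'$ independent of $t$, $R$ and $\varepsilon$. Let $t\to\infty$, then $R\to\infty$, then $\varepsilon\to0$. This shows that $K^{1/m}Q_K(\rho,\sigma)\to\lim_t\Lambda(\sigma_t)$.

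The same conclusion for a unit cube in a plane $E$ says that $q_E(\sigma_t)\uparrow q_E(\sigma)$. Monotone convergence completes the proof. ∎

Apply Lemma 9 to a standard Gaussian $\sigma$. By (7) and Lemma 8, $\|f\|_s<\infty$. Lemma 7 and Fatou's lemma then make $\Lambda$ upper semicontinuous on $\mathcal T_d$, so it attains its maximum $v$.

For $\sigma\in\mathcal T_d$, put $\sigma^\varepsilon=\sigma*\mathcal N(0,\varepsilon I/d)$. This measure is nondegenerate and has variance at most $1+\varepsilon$. Lemma 1(2) and homogeneity give
$$\Lambda(\sigma)\le\Lambda(\sigma^\varepsilon)\le\sqrt{1+\varepsilon}\,v.$$
Lemma 1(2) also shows that $\kappa(\sigma^\varepsilon)$ can be chosen independent of $\sigma$.

**Lower bound.** By (2) and Lemma 9,
$$\liminf K^{1/m}\sqrt{B_K}\ge\Lambda(\sigma^\varepsilon)/\sqrt{1+\varepsilon}.$$
Choose $\sigma$ to maximize $\Lambda$ and let $\varepsilon\to0$.

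**Upper bound.** Fix $\varepsilon\in(0,1)$ and write $h=K^{-1/m}$. Choose $\eta>0$ with $C_0\sqrt{2\eta}\,(\varepsilon/2)^{-1/m}\le\varepsilon$.

Given $\sigma\in\mathcal T_d$, trim a nearly optimal clustering for $\sigma^\varepsilon$. By (11), there is $R$, independent of $\sigma$, such that for large $K$ we obtain a family of at most $K$ measures $\alpha_k$ with these properties:

- $\sum_k\alpha_k\le\rho$, and the missing mass is at most $\eta$.
- Each $\alpha_k$ lies in a ball of radius $Rh$.
- The score $\Gamma(\cdot)=h^{-1}\sum_kS(\alpha_k,\cdot)$ satisfies $\Gamma(\sigma)\le(1+\varepsilon)v+\varepsilon$.

Every such score is concave, and $R$-Lipschitz for $W_1$.

Choose an $(\varepsilon/R)$-net $\tau_1,\dots,\tau_N$ of $\mathcal T_d$. For large $K$, take the corresponding $N$ families, with scores $\Gamma_1,\dots,\Gamma_N$. Then $\min_j\Gamma_j\le v':=(1+\varepsilon)v+2\varepsilon$ on all of $\mathcal T_d$. For every probability vector $w$, concavity gives
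$$\min_j\sum_iw_i\Gamma_j(\tau_i)\le\min_j\Gamma_j\Big(\sum_iw_i\tau_i\Big)\le v'.$$
The minimax theorem for matrix games now provides a probability vector $u$ with
$$\sum_ju_j\Gamma_j(\tau_i)\le v'\qquad\text{for all }i.\tag{13}$$

It remains to realize this mixture by one clustering. Take a grid of cubes of side $\sqrt h$. Averaging over shifts, we can place the grid so that at most $2dRNK\sqrt h=o(K)$ of the balls in all the families meet its faces. Cut the clusters along the grid. For large $K$, each cut cluster produces at most $2^d$ pieces. By superadditivity, no score increases.

Independently in each cube $C$, choose $j$ with probability $u_j$ and keep the pieces of family $j$ in $C$. The resulting random family has expected size at most $K+o(K)$ and expected missing mass at most $\eta$. By (13), its expected score at each $\tau_i$ is at most $v'$.

A cube $C$ contributes at most $R\rho(C)$ to a score, and at most $\rho(C)$ to the missing mass. Since $\rho$ has no atoms, $\sum_C\rho(C)^2\to0$. Chebyshev's inequality shows that, with probability tending to one, the missing mass is at most $2\eta$ and all $N$ scores are at most $v'+\varepsilon$. By Markov's inequality, the size is at most $(1+\varepsilon)K$ with probability at least $\varepsilon/(1+\varepsilon)-o(1)$.

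For large $K$, some outcome therefore has all these properties. Its score is $R$-Lipschitz, hence at most $v'+2\varepsilon$ on $\mathcal T_d$. Cover its missing mass with $\lfloor\varepsilon K\rfloor$ clusters by (7). Formula (2) gives
$$\sqrt{B_{\lfloor(1+2\varepsilon)K\rfloor}}\le(v'+3\varepsilon)K^{-1/m}$$
for all large $K$. Since $B_K$ is nonincreasing, letting $\varepsilon\to0$ proves (4). ∎

## D Proof of Theorem 3

For $m=d$ we have $\Lambda(\sigma)=q(\sigma)\|f\|_s$, which gives (5). Let $\sigma_*$ be any maximizer of $q$. By Lemmas 7 and 8, it is nondegenerate and has unit variance.

Take an asymptotically optimal sequence with normalized barycenters $\hat\mu_K$, and put $\Gamma_K(\cdot)=K^{1/d}\sum_kS(\alpha_k,\cdot)$. By (2), $\max\Gamma_K=\Gamma_K(\hat\mu_K)\to v$. By Lemma 9, $\Gamma_K(\sigma_*)\to v$ as well.

Let $\nu_k$ be the law of $K^{1/d}(X-c_k)$ for $X\sim\rho_k$, and define
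$$\Delta_k=S\Big(\nu_k,\frac{\hat\mu_K+\sigma_*}2\Big)-\frac{S(\nu_k,\hat\mu_K)+S(\nu_k,\sigma_*)}2\ge0.$$
The preceding limits imply $\sum_kp_k\Delta_k\to0$.

We now select one well-behaved cluster for each $K$. Choose a nonnegative nondecreasing function $\omega$, tending to infinity, with $\int\omega(f)\,d\rho<\infty$. Draw $k$ with probability $p_k$. Then $Kp_k\ge1/4$ with probability at least $3/4$. The expectation of $\int\omega(f)\,d\rho_k$ is constant, and that of $\int|x|\,d\nu_k$ is bounded by Lemma 1(4).

By Markov's inequality, we can choose $k=k(K)$ so that $Kp_k\ge1/4$, both integrals stay bounded, and $\Delta_k\to0$. These measures $\nu_k$ are tight. Their densities are at most $4f(c_k+K^{-1/d}x)$, so the set where the density exceeds $4t$ has $\nu_k$-mass $O(1/\omega(t))$. Every weak limit $\nu$ is therefore absolutely continuous.

Let $\pi_K$ and $\pi_K^*$ be optimal couplings of $\nu_k$ with $\hat\mu_K$ and $\sigma_*$. Along a subsequence they converge weakly to $\pi$ and $\pi^*$, both with first marginal $\nu$.

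Suppose that the support of $\pi+\pi^*$ contained $(x,y)$ and $(x',y')$ with $\langle x-x',y-y'\rangle<0$. For large $K$, the coupling $(\pi_K+\pi_K^*)/2$ would give a fixed positive mass to small neighborhoods of both points. Exchanging their second coordinates would raise the covariance by a fixed amount, contrary to $\Delta_k\to0$.

The support is thus a monotone set. Such a set contains at most one point above Lebesgue-almost every $x$ [2]. Since $\nu$ is absolutely continuous, $\pi=\pi^*$. Hence every weak limit of $\hat\mu_K$ equals $\sigma_*$. All the second moments equal one, so the convergence holds in $W_2$.

The maximizer $\sigma_*$ was arbitrary, so it is unique. Its orthogonal invariance follows from that of $q$.

For assertion 2, let $\zeta$ be a vague subsequential limit of $K^{-1}\sum_k\delta_{c_k}$. Let $U$ be a bounded open box with $\zeta(\partial U)=0$. Apply (12) with $\sigma_*$, using compact sets that exhaust $U$ and its exterior. By Lemma 9,
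$$\Big(\int f^s\Big)^{1/s}\ge\Big(\int_Uf^s\Big)^{1/s}\zeta(U)^{-1/d}+\Big(\int_{U^c}f^s\Big)^{1/s}(1-\zeta(U))^{-1/d}.$$
The equality case of (8) gives $\zeta(U)=\int_Uf^s/\int f^s$. This identifies $\zeta$. As $\zeta$ has mass one, the convergence is weak. ∎

## E Proof of Theorem 4

Let $\rho$ be uniform on the unit cube. Lemma 8 and $B_K\le D_K$ give $b_d\le\beta_d\le G_d$, which settles $d=1$. For $d\ge2$ we use the fact that the packing density of equal balls is strictly less than one [13].

**The inequality $b_d<\beta_d$.** Suppose that $\beta_d=b_d$, and let $\tau$ be uniform on the ball of unit volume. Then $q(\tau)=b_d$. Rescale nearly optimal clusterings for $\tau$ into clusterings $(\alpha_k)$ of Lebesgue measure on a cube of volume $K$. The masses $P_k=|\alpha_k|$ have average one, and $K^{-1}\sum_kS(\alpha_k,\tau)\to b_d$.

Consider the numbers
$$e_k=\big[S(\alpha_k,\tau)-b_dP_k^{1+1/d}\big]+b_d\big[P_k^{1+1/d}-1-(1+1/d)(P_k-1)\big].$$
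Both brackets are nonnegative, by (10) and convexity. The average of the $e_k$ tends to zero.

Along any sequence of clusters with $e_k\to0$, the masses tend to one. After translation, the first moments are bounded by Lemma 1(4). A weak limit $\alpha$ therefore has mass one and finite first moment, and $\alpha\le\mathrm{Leb}$.

Moreover, $S(\alpha,\tau)\le b_d$. To see this, restrict the clusters to a fixed ball, use monotonicity and pass to the limit. Then let the ball grow, using that $\tau$ is bounded. By the equality case of (10), $\alpha$ is Lebesgue measure on a ball of unit volume.

Hence all but $o(K)$ clusters give mass $1-o(1)$ to some ball of unit volume. Since $\sum_k\alpha_k\le\mathrm{Leb}$, any two of these balls overlap in volume $o(1)$. Shrinking them by a factor $1-o(1)$ makes them disjoint. They all meet the cube of volume $K$, so they form packings with density tending to one, a contradiction.

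**The inequality $\beta_d<G_d$.** Suppose that $\beta_d=G_d$. The Voronoi partitions that are optimal for $k$-means are then asymptotically optimal for $B_K$, and both sides of (3) are $o(K^{-2/d})$.

Center the cells and dilate them by $K^{1/d}$. By Theorem 3, cells carrying all but $o(1)$ of the mass have uniform laws within $o(1)$, in $W_2$, of the dilation of $\sigma_d$ by $\sqrt{\beta_d}$.

These cells are convex with bounded variance, so their diameters are bounded. Any Hausdorff limit of them supports a nondegenerate law, and so has nonempty interior. The uniform laws then converge to the uniform law on that limit. By the rotation invariance of $\sigma_d$, the limit is a ball of a fixed radius. The cells thus contain disjoint equal balls that fill a proportion of the cube tending to one, again a contradiction. ∎

## F Proof of Theorem 6

Center $X\sim\rho$ and use the principal axes as coordinates. Put $w_i=\min(\theta,\lambda_i)$ and $W=\sum_iw_i$. In this appendix, $h$ denotes differential entropy.

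**Lower bound.** Let $\xi$ be standard normal, and let $U=T(\xi)$ have a density, with $T$ increasing. Integration by parts, Jensen's inequality and a change of variables give
$$\mathbb E[U\xi]\ge\mathbb E[T'(\xi)]\ge e^{\mathbb E\log T'(\xi)}=e^{h(U)}/\sqrt{2\pi e}.\tag{14}$$

Let $Z$ be any label with $K$ values. Obtain a standard normal variable $\xi_i$ by monotone rearrangement of $X_i$, conditionally on $(X_{<i},Z)$. This is the Knothe–Rosenblatt construction: the $\xi_i$ are mutually independent and jointly independent of $Z$.

Test (2) with the law of $(a_i\xi_i)_i$ and optimize over unit vectors $a$. Applying (14) conditionally, and then Jensen's inequality, gives
$$\operatorname{Var}(\mu)\ge\sum_i\big(\mathbb E[X_i\xi_i]\big)^2\ge\sum_i\frac{e^{2h(X_i|X_{<i},Z)}}{2\pi e}=\sum_i\lambda_ie^{-\delta_i-2R_i},$$
where
$$\delta_i=\log(2\pi e\lambda_i)-2h(X_i|X_{<i}),\qquad R_i=I(X_i;Z|X_{<i})\ge0.$$
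By the chain rule, $\sum_iR_i=I(X;Z)\le\log K$.

The slicing theorem [9] states that every log-concave density $g$ on $\mathbb R^k$ satisfies $(\sup g)\sqrt{\det\operatorname{Cov}(g)}\le L^k$, with $L$ universal. Apply it to $X_{\le k}$ and use $h(g)\ge-\log\sup g$. This gives $\sum_{i\le k}\delta_i\le C_1k$ for all $k$, with $C_1$ universal. As $w_i$ is nonincreasing, summation by parts yields $\sum_iw_i\delta_i\le C_1W$.

The definition of $\theta$ also gives
$$\sum_iw_i\log(\lambda_i/w_i)=2\theta\log K\ge2\sum_iw_iR_i.$$
Jensen's inequality with the weights $w_i/W$ now shows that
$$\operatorname{Var}(\mu)\ge\sum_iw_i\,e^{\log(\lambda_i/w_i)-2R_i-\delta_i}\ge e^{-C_1}W.$$
For Gaussian data every $\delta_i$ vanishes, so we may take $C_1=0$.

**Upper bound.** Put $\theta'=81\theta$, and let $k$ be the number of eigenvalues greater than $\theta'$. If $k=0$, a single center gives $D_K\le81W$.

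Otherwise, work in the first $k$ coordinates and measure lengths in units of $\sqrt{k\theta'}$. Let $\mathcal E$ be the ellipsoid with semi-axes $a_i=\sqrt{\lambda_i/\theta'}\ge1$, and put $N=\prod_{i\le k}a_i\le9^{-k}K$. The gauge $r$ of $X_{\le k}$ with respect to $\mathcal E$ satisfies $r^2=k^{-1}\sum_{i\le k}X_i^2/\lambda_i$. Log-concave variables of unit variance have uniformly bounded fourth central moments, so $\mathbb Er^4$ is bounded by a universal constant.

For $1\le u\le a_1$, enlarge the semi-axes to $\max(a_i,u)$. The volume bound for covering numbers shows that $\mathcal E$ is covered by at most
$$3^k\prod_{i\le k}\max(a_i/u,1)\le3^kN/u$$
balls of radius $u$. Hence, for each integer $j\ge0$ with $2^j\le a_1$, the set $2^j\mathcal E$ is covered by at most $3^kN2^{-j}$ balls of radius $4^j$. Take all their centers, together with the origin. There are at most $2\cdot3^kN+1\le9^kN\le K$ such points.

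Given a point of gauge $r$, let $j\ge0$ be minimal with $2^j\ge r$. If $2^j\le a_1$, some center is within distance $4^j$. If not, the origin is within distance $ra_1\le4^j$. In both cases the squared error is at most $\max(1,2r)^4$.

Restore the units and quantize the remaining coordinates by zero. Then, with universal constants,
$$D_K\le C_2k\theta'+\sum_{i>k}\lambda_i\le CW.\qquad∎$$
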